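# Age of Information: Memory Needed for Scheduling Symmetric Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *age of information* measures how outdated a user's knowledge is. This paper asks how many bits a scheduler must remember to keep the age low. A base-station without packet buffers updates at most one of $N$ users per slot, and all users have Bernoulli arrivals of the same rate $p$. We let $N\to\infty$, with $p$ bounded away from one and $Np/\ln^2N\to\infty$. The Whittle index algorithm is optimal here and uses about $N\log_2N$ bits. Its total average age is $N(N+1)/2+(1+o(1))\sigma$, for an explicit $\sigma$ of order $p^{-2}$. We prove that with $o(N)$ bits the second term at least doubles asymptotically, and that $O(p^{-1}\log N)$ bits attain this factor of two. When in addition $p\to0$, the smallest optimality gap achievable with a fixed number $b$ of bits per user lies asymptotically between $2^{-b}\sigma/10$ and $2^{-b}\sigma$.

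## I. Introduction

A base-station (BS) that keeps many users up to date must decide, in every slot, whose packet to send. Hsu [1] studied this decision when packets arrive at random and cannot be buffered, and obtained the Whittle index $x^2/2-x/2+x/p$ for a user of age $x$ with an arrival. With equal arrival rates, the index algorithm updates the oldest user that has an arrival, which is optimal [2].

The index is easy to evaluate, but the BS must remember its argument. Even the order of the users by age takes $\log_2N!$ bits. If packets were always available, a round-robin pointer would suffice, and the total age would equal the bound $1+2+\cdots+N$ noted in [1]. Random arrivals therefore create both an excess age and a demand for memory. We ask how the two are related.

### A. Contributions

Let all $N$ users have arrival rate $p$, and put
$$q=1-p,\qquad B=\frac{N(N+1)}2,\qquad \sigma=\sum_{k\ge1}\frac{kq^k}{1-q^k}.$$
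Throughout, we work in the regime
$$N\to\infty,\qquad p=p(N)\le p_0<1,\qquad Np/\ln^2N\to\infty. \tag{1}$$
The minimum average age is then $A^*=B+(1+o(1))\sigma$. The term $\sigma$ is of lower order than $B$ and is the entire cost of random arrivals. Let $A_m$ be the best average age achievable with $m$ bits of memory. We prove two results.

- **Sublinear memory doubles the excess age** (Theorems 5 and 9). If $m\ge61p^{-1}\ln N$ and $m=o(N)$, then
$$A_m=B+(2+o(1))\sigma .$$
In particular, for fixed $p$, every budget between $O(\log N)$ and $o(N)$ bits gives the same asymptotic excess.

- **With $b$ bits per user, the optimality gap has order $2^{-b}\sigma$** (Theorems 6 and 10). If $p\to0$ and $b>0$ is fixed, then
$$\left(\tfrac1{10}-o(1)\right)2^{-b}\sigma\le A_{bN}-A^*\le(1+o(1))\,2^{-b}\sigma .$$

The lower bounds allow a free clock, free randomness and unlimited computation. The algorithm for the first result is simple and deterministic. The algorithm for the second uses a large random codebook and is not computationally efficient.

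The factor of two arises as follows. The interval between two updates of a user is its current age plus its remaining wait, and these are independent given the memory. Random arrivals force a variance of about $2\sigma$ on the wait. A scheduler with full memory knows the age. With $o(N)$ bits, the age is just as uncertain as the wait.

### B. Related works

The index of [1] has been extended to general costs and unreliable channels [3]. Whittle's policy is also known to be asymptotically optimal in a related model where the number of channels grows with $N$ [4]. These works give the scheduler all the ages. Kadota and Modiano [5] analyze both age-based and stationary randomized algorithms for stochastic arrivals. Jiang et al. [6] show that round robin is asymptotically optimal when packets can be buffered. We know of no earlier tradeoff between scheduler memory and age in the no-buffer network.

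The closest work is the choice-memory tradeoff of Alon, Gurel-Gurevich and Lubetzky [7]. For placing balls into $n$ bins without collisions, given $k$ random choices per ball, they find a threshold of order $n/k$ bits. This corresponds to $1/p$ bits here. Menuhin and Naor [8] study low-memory generation of an unpredictable permutation. Both papers concern one pass through the items, whereas our transition at order $N$ bits concerns the relation between successive passes. Our coding argument shares with [8] the device of describing separately which items fall in a time interval and their order within it.

We also use several known ideas. The formula for $A^*$ appears in the juggler's exclusion process [9]. Our ticket process is the $q$-shuffle of [10], and (2) is the limit shape of a random partition [11]. The recursion (8) is a test channel of the kind used in rate-limited control [12], and we simulate it by rejection sampling, as in [13].

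## II. System overview

### A. Network model

A BS serves users $1,\dots,N$ in slots $t=0,1,\dots$. The arrival indicators $\Lambda_i(t)$ are independent Bernoulli($p$) variables. After seeing $\Lambda(t)$, the BS either updates one user with an arrival, written $D(t)=i$, or idles, written $D(t)=0$. Unsent packets are lost.

### B. Age of information model

The age of user $i$ satisfies $X_i(t+1)=1$ if $D(t)=i$, and $X_i(t+1)=X_i(t)+1$ otherwise. The initial ages are fixed distinct positive integers, so the ages remain distinct. The *average age* of an algorithm is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_iE[X_i(t)].$$

### C. Problem formulation

**Definition 1.** An *$m$-bit algorithm* has a state $Z(t)$ in a set of at most $2^m$ elements, with $Z(0)$ fixed, and acts by
$$(D(t),Z(t+1))=\varphi_t(Z(t),\Lambda(t),\omega).$$
The maps $\varphi_t$ are arbitrary, and the *seed* $\omega$ is independent of the arrivals. We denote by $A_m$ the infimum of the average age over these algorithms, and by $A^*$ the infimum over all causal algorithms.

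The ages are not inputs of $\varphi_t$. Whatever the BS learns about them must be kept in $Z(t)$.

Let $\sigma_L$ be the sum of the first $L$ terms of $\sigma$. Each term is at most $1/p$. Comparison with an integral gives $\sigma=\Theta(p^{-2})$ and $\sigma_L/\sigma\to1$ as $pL\to\infty$, uniformly in $p\le p_0$. It also gives $p^2\sigma\to\pi^2/6$ as $p\to0$.

The *death chain* $U_\tau$ starts at $N$ and moves from $k$ to $k-1$ with probability $1-q^k$, staying put otherwise. It spends $1+Y_k$ steps at $k$, where the $Y_k$ are independent and $P[Y_k\ge y]=q^{ky}$. If $p\to0$ and $pr\to\infty$, then for fixed $x>0$,
$$p\sum_{x/p\le k\le r}Y_k\to-\ln(1-e^{-x})\quad\text{in probability}, \tag{2}$$
because the mean converges to this value and the variance is $O(p)$.

The next theorem records the known optimum [2], [9] in the form we need. Put $u_\tau(t)=E\,\#\{i:X_i(t)>\tau\}$.

**Theorem 2.** *Every causal algorithm has $u_\tau(t)\ge E[U_\tau]$ for $t\ge\tau$, with equality for the index algorithm. Hence $A^*=B+\sigma_N$.*

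*Proof.* Follow the number of users not updated since slot $t-\tau$. When it equals $k$, it drops by one with probability at most $1-q^k$. Under the index algorithm this is an equality, because these users are the oldest. Finally, $\sum_{\tau\ge0}E[U_\tau]=\sum_{k\le N}k/(1-q^k)$. ∎

We will repeatedly relate the age to the regularity of updates. Over $T$ slots, cut each user's time axis after each of its updates. Suppose this gives $S$ *segments*, whose lengths $g$ sum to $NT$. Expanding the square yields
$$\sum\frac{g(g+1)}2=TB+\frac12\sum(g-N)^2+\frac{N^2}2(T-S). \tag{3}$$
The total age over these slots is the left side plus, for each user, its starting age minus one times the length of its first segment. Moreover, $S$ exceeds the number of updates by between $0$ and $N$.

## III. Scheduling algorithm design

We first introduce a family of algorithms that follow round robin loosely. We then give one member with small memory and one with $b$ bits per user.

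### A. Ticket algorithms

Divide time into *epochs* of $M=N^4$ slots, numbered $1,\dots,M$ within each epoch. Every epoch starts afresh with independent randomness. Put $K=\lceil30p^{-1}\ln N\rceil$.

**Definition 3.** Ticket $j=1,2,\dots$ belongs to the user congruent to $j$ modulo $N$. It has an *offset* $d_j$ and a *key* $j+d_j/p$. In slot $s$, a *ticket algorithm* inspects the unused tickets with $|j-s|\le K$ in increasing key order. It uses the first one whose user has an arrival, and updates that user. If there is none, or if a ticket leaves this window unused, it idles until the epoch ends.

Tickets in the window belong to different users, so every inspection reads a fresh Bernoulli variable. We may therefore give each ticket its own sequence of coins. Ticket $j$ is used at its $(\Gamma_j+1)$-th inspection, where the $\Gamma_j$ are independent and $P[\Gamma_j\ge y]=q^y$.

Assume that the offsets are bounded by a constant and the keys are distinct. Assume also that $d_1,\dots,d_N$ depend only on the seed, and that $d_{j+N}$ depends only on $d_j$, $\Gamma_j$ and the seed. The *ideal process* follows the same inspection rule without a window. In it, let $t_j$ be the slot that uses ticket $j$, and let $r_j$ be the rank of its key. Then $|r_j-j|=O(1/p)$. A subscript $(r)$ refers to the ticket of rank $r$.

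Each user's keys increase, so the seed and $\Gamma_{(1)},\dots,\Gamma_{(r)}$ determine which ticket has rank $r+1$. Hence the $\Gamma_{(r)}$ are again independent geometric variables.

Until it is used, the ticket of rank $r$ is inspected in exactly the slots not taken by lower ranks. Let $\lambda_g$ be the number of lower-ranked tickets still unused in the $g$-th such slot. That slot is $g+r-1-\lambda_g$. The number of unused lower-ranked tickets is a death chain started at $r-1$. Therefore
$$t_{(r)}-r=\Gamma_{(r)}-\lambda_{\Gamma_{(r)}+1},\qquad \lambda_g\ge k\iff Y_k+\dots+Y_{r-1}\ge g, \tag{4}$$
for $k\ge1$, with $\lambda$ independent of $\Gamma_{(r)}$.

Call ticket $j$ *relevant* if $j\le M$ or if the ideal process inspects it by slot $M$. Let $\mathcal E$ be the event that every relevant ticket $j$ is inspected only in slots within $K$ of $j$. On $\mathcal E$, the ticket algorithm follows the ideal process throughout the epoch.

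**Lemma 4.** *For large $N$, we have $P[\mathcal E]\ge1-N^{-7}$. Suppose an algorithm has independent, identically distributed epochs, and follows the ideal process on a subevent of $\mathcal E$ of probability at least $1-N^{-6}$. Then its average age is at most*
$$B+\frac1{2M}E\Big[1_{\mathcal E}\sum_{j:\,t_{j+N}\le M}(t_{j+N}-t_j-N)^2\Big]+O(1/N). \tag{5}$$

*Proof.* Rank $r$ is inspected only between slots $r-\lambda_1$ and $r+\Gamma_{(r)}$. Each of $\lambda_1$ and $\Gamma_{(r)}$ is at least $x$ with probability at most $q^x/p$. Take a union bound with $x=K/2$ for $r\le M+K$, and with $x=r-M$ for larger $r$. Since $|r_j-j|\le K/2$ and $1/p\le N$, the first claim follows.

Call an epoch successful if the stated subevent occurs. A successful epoch has no idle slot, and all its segments have length at most $2N$. The expected age of a user at the start of an epoch is thus $O(N+MN^{-6})=O(N)$, apart from a vanishing effect of the initial ages.

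Apply (3) to a successful epoch, where $S\ge M$. The first and last segments and the starting ages contribute $O(N^3)$ in expectation. Unsuccessful epochs contribute $O(N^{-6}\cdot NM^2)$ in expectation. Dividing by $M$ gives (5). ∎

### B. Fixed keys

**Theorem 5.** *Under (1), a deterministic algorithm with $2K+2$ bits has average age at most $B+(2+o(1))\sigma$.*

*Proof.* Take all offsets to be zero. The algorithm stores one bit per ticket in the window and one bit indicating that the epoch has failed.

The variable $t_r$ has the law of the time between updates of a user under the index algorithm with $r$ users. Indeed, a user that was just updated yields to each of the others exactly until that user is updated. The renewal-reward theorem and Theorem 2 give
$$\frac r{E[t_r]}=1-q^r,\qquad \frac{r\,E[t_r(t_r+1)]}{2E[t_r]}=\frac{r(r+1)}2+\sigma_r .$$
It follows that
$$E[t_r-r]\ge0,\qquad E[(t_r-r)^2]=\frac{2\sigma_r-r^2q^r}{1-q^r}. \tag{6}$$

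Tickets $j+1,j+2,\dots$ run an independent copy of the ideal process on the slots left free by tickets $1,\dots,j$. So ticket $j+N$ takes the $t'$-th free slot, where $t'$ is distributed as $t_N$ and is independent of $t_j$.

For a term of (5), tickets $1,\dots,j$ are all used before ticket $j+N$. Hence $t_{j+N}=j+t'$, and
$$t_{j+N}-t_j-N=(t'-N)-(t_j-j).$$
For $j\ge N$, the right side has second moment at most $4\sigma/(1-q^N)$ by (6). Only indices $j\le M$ occur in (5), and those below $N$ contribute $O(N^3/M)$. ∎

This algorithm uses the clock only modulo $N^4$, so storing the clock would cost just $O(\log N)$ further bits.

### C. Compressed keys

With more memory, a user that was updated late can be given a later key in the next round. We shrink this correction toward zero and store only a noisy version of it.

Let $\Xi$ be a logistic variable. Its density is $e^{-\ell}$, where
$$\ell(x)=2\ln\big(2\cosh(x/2)\big),\qquad E[\Xi^2]=\pi^2/3,\qquad E[\ell(\Xi)]=2. \tag{7}$$

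**Theorem 6.** *Assume (1) and $p\to0$. For fixed $b>0$, we have $A_{bN}\le B+(1+2^{-b}+o(1))\sigma$.*

*Proof.* Fix $0<\varepsilon<b/4$ and put $\theta=2^{-(b-4\varepsilon)}$.

*Offsets.* Choose $c$ so that clipping $\Xi$ to $[-c,c]$ changes it by at most $\varepsilon$ in $L^2$. Let $\xi_j$ be $\ln(e^{p\Gamma_j}-1)$, clipped to $[-c,c]$ and then centered. Since $p\Gamma_j$ converges in law to a unit exponential, $\ln(e^{p\Gamma_j}-1)$ converges in law to $\Xi$. Thus $V=E[\xi_j^2]$ has a positive limit that is at most $\pi^2/3$.

Let the $\zeta_j$ be independent, symmetrically truncated Gaussians, rescaled to variance one. Choose the truncation so that their differential entropy $h$ is at least $\frac12\ln(2\pi e)-\varepsilon$. Put $W=V(1-\theta)/(2\theta)$ and
$$d_{j+N}=(1-\theta)(d_j+\xi_j)+\theta\sqrt W\,\zeta_j. \tag{8}$$
The stationary law of (8) is continuous, bounded and centered, with variance $W$. Draw $d_1,\dots,d_N$ independently from it. Then any $N$ consecutive offsets are independent and have this law.

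*Age.* Write
$$p(t_j-j)=d_j+\xi_j+\big[p(r_j-j)-d_j\big]+\big[p(t_j-r_j)-\xi_j\big]. \tag{9}$$
For $j>N$, condition on $d_j$. The rank $r_j$ is then a constant plus $O(1/p)$ independent indicators. Its mean is $j+d_j/p+O(1)$, because the other offsets are identically distributed and centered. So the first bracket has second moment $O(p)$.

We estimate the second bracket in rank order. The map $x\mapsto-\ln(1-e^{-x})$ is its own inverse. Hence (2) and (4) show that, uniformly in $r\ge N$,
$$p(t_{(r)}-r)-\ln(e^{p\Gamma_{(r)}}-1)\to0\quad\text{in probability}.$$
For every $r$,
$$P[\lambda_{\Gamma_{(r)}+1}\ge k]\le p\sum_{l\ge k}E[Y_l]\le\frac{q^k}{1-q^k},$$
so $p(t_{(r)}-r)$ has uniformly exponential tails. The second moment of the second bracket, averaged over $j\le M+N$, is therefore at most $\varepsilon^2+o(1)$.

By (8), the main terms of (9) at $j+N$ and at $j$ differ by
$$\xi_{j+N}-\theta(d_j+\xi_j)+\theta\sqrt W\zeta_j .$$
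This has second moment $V+\theta^2(2W+V)=(1+\theta)V$. By Minkowski's inequality, (5) is at most
$$B+\frac{\big(\sqrt{(1+\theta)\pi^2/3}+2\varepsilon+o(1)\big)^2}{2p^2}=B+\big(1+\theta+O(\varepsilon)+o(1)\big)\sigma .$$

*Compression.* We generate the offsets beyond the first $N$ in blocks of $n=\lceil\sqrt N\rceil$. Given the inputs $d_j+\xi_j$ of a block, let $\mu$ be the law of its outputs under (8). Let $\nu=\mathcal N(0,W)^{\otimes n}$, and put
$$\phi=d\mu/d\nu,\qquad \phi_0=(e^{2\varepsilon}/\theta)^n,\qquad a=\mu(\phi\le\phi_0).$$
Under the joint law of inputs and outputs, $\ln\phi$ is a sum of $n$ independent bounded terms. Each has mean
$$\ln(1/\theta)+\tfrac12\ln(2\pi e)-h\le\ln(1/\theta)+\varepsilon .$$
Hoeffding's inequality gives $E[1-a]\le e^{-\Omega(n)}$.

For each block, the seed supplies $\lceil n\phi_0\rceil$ independent pairs $(w,v)$, with $w\sim\nu$ and $v$ uniform on $[0,1]$. The algorithm stores the index of the first pair satisfying $\phi_0v\le\phi(w)\le\phi_0$, and uses $w$ as the block of offsets. If there is no such pair, the epoch fails. This has probability at most $e^{-na}$, and otherwise $w$ has law $\mu(\cdot\mid\phi\le\phi_0)$.

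Coupling block by block, all offsets needed in the epoch agree with (8), except with probability $Me^{-\Omega(n)}$. So Lemma 4 applies.

*Memory.* A block is generated as soon as the window has passed its input tickets. Since $n+2K<N$, this happens before the block is needed. In slot $s$, it suffices to keep the indices of the blocks meeting $[s-K-n,s+N]$. They take at most $(b-\varepsilon+o(1))N$ bits.

The algorithm also keeps flags and inspection counts for $O(K+n)$ tickets. These take $O((K+n)\log N)=o(N)$ bits by (1). Letting $\varepsilon\to0$ completes the proof. ∎

## IV. Lower bounds on the average age

We prove the bounds for deterministic algorithms, with $\liminf$ in place of $\limsup$ in the average age. Conditioning on the seed and applying Fatou's lemma then gives them for all algorithms.

Write this lower limit as $B+\Delta$. We may assume $\Delta\le2\sigma$, since otherwise there is nothing to prove. Fix a sequence of horizons $T$ attaining the lower limit. For a sequence $a(t)$, let $\langle a\rangle$ be the upper limit of $T^{-1}\sum_{t<T}a(t)$ along these horizons.

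### A. Missing prescribed targets

We first show that a scheduler that updates almost all users in $N$ slots cannot meet prescribed update times accurately. The error terms $\eta_s$ will let us apply this to the past as well as to the future.

**Lemma 7.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,p_0)$ with the following property. Let decisions $D_1,\dots,D_N$ be adapted to a filtration $(\mathcal F_s)$, and suppose that for every set $\mathcal S$ of users,*
$$P[D_s\in\mathcal S\mid\mathcal F_{s-1}]\le1-q^{|\mathcal S|}+\eta_s,$$
*where $\eta_s\ge0$ is $\mathcal F_{s-1}$-measurable. Let $y_1,\dots,y_N$ be real constants. Let $\mathcal R$ be any random set of users such that each $i\in\mathcal R$ is updated exactly once, in slot $t_i$. Then*
$$E\sum_{i\in\mathcal R}(t_i-y_i)^2\ge(2-\varepsilon)\sigma N-\frac C{p^2}\Big(E[N-|\mathcal R|]+\sum_sE[\eta_s]+\frac1p\Big).$$

*Proof.* Fix an integer $L\ge1/p$. Call user $i$ *good* if $i\in\mathcal R$ and $|t_i-y_i|\le L$. Call a slot good if it updates a good user. Let $w$ be the number of bad users, which is also the number of bad slots.

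For real $x\in[2L,N-L]$, let $\mathcal W$ be the set of $3L$ slots in $(x-2L,x+L]$. Let $\mathcal S$ be the set of users with $y_i\in(x-3L,x]$. Let $w_1$ and $w_2$ count the bad slots in $\mathcal W$ and the bad users in $\mathcal S$, respectively. Let $n_s$ be the number of users of $\mathcal S$ not updated before slot $s$, and put $\chi_s=n_s-n_{s+1}$. We bound
$$I=\sum_{s\in\mathcal W}(1-\chi_s)n_s$$
from both sides.

Every good slot among the first $L$ of $\mathcal W$ updates a new user of $\mathcal S$. So $n_s\ge L-w_1$ at the start of $\mathcal W$. After $\mathcal W$, we have $n_s\le w_2$. When $n_s=k\in[1,L]$,
$$E\big[(1-\chi_s)k-\chi_s(\sigma_k-\sigma_{k-1})\mid\mathcal F_{s-1}\big]=k-\frac{k\,E[\chi_s\mid\mathcal F_{s-1}]}{1-q^k}\ge-2L\eta_s,$$
since $k/(1-q^k)\le k+1/p$. Telescoping $\sigma_{\min(n_s,L)}$, whose increments are at most $1/p\le L$, gives
$$E[I]\ge\sigma_L-L\,E[w_1+w_2]-2L\sum_{s\in\mathcal W}E[\eta_s]. \tag{10}$$

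For the other direction, let $a+1$ be the first slot of $\mathcal W$. Let $s_1<s_2<\cdots$ be the slots of $\mathcal W$ with $\chi_s=1$. Then $I\le3Lw_2+\sum_j(s_j-a-j)$, and
$$\begin{aligned}\sum_j(s_j-a-j)&\le\sum_j(s_j-x)+\sum_{s\in\mathcal W}(x-s)^+\\&=\sum_{s\in\mathcal W}\big[\chi_s(s-x)^++(1-\chi_s)(x-s)^+\big].\end{aligned}$$
A bad slot contributes at most $2L$ to the last sum. A good slot $t_i\in\mathcal W$ has $\chi_{t_i}=1$ exactly when $y_i\le x$. Hence
$$I\le2Lw_1+3Lw_2+\sum_{i\in\mathcal R}|t_i-x|\,1\{x\text{ lies between }t_i\text{ and }y_i\}. \tag{11}$$

Combine (10) and (11) and integrate over $x$. A given slot lies in $\mathcal W$, and a given user lies in $\mathcal S$, for a set of $x$ of length at most $3L$. We obtain
$$\frac12E\sum_{i\in\mathcal R}(t_i-y_i)^2\ge(N-3L)\sigma_L-21L^2E[w]-6L^2\sum_sE[\eta_s].$$
This also holds trivially if $N<3L$.

Finally, average over $L_j=2^jL_0$ for $j=1,\dots,J$, where $L_0=\lceil J/p\rceil$. Since $\sum_jL_j^2\,1\{|z|>L_j\}\le\frac43z^2$, we get
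$$\Big(1+\frac{56}J\Big)E\sum_{i\in\mathcal R}(t_i-y_i)^2\ge2N\sigma_{L_0}-6L_J\sigma-42L_J^2\Big(E[N-|\mathcal R|]+\sum_sE[\eta_s]\Big).$$
A sufficiently large constant $J$ gives the lemma. ∎

### B. Splitting an update interval

Next, we show that a small average age forces the memory to hold an accurate estimate of the ages.

**Lemma 8.** *Assume (1) and $\Delta\le2\sigma$. There are estimates $\hat X_i(t)$, determined by $t$ and $Z(t)$, and random sets $\mathcal R(t)$ of users updated exactly once in $[t-N,t)$, such that $\langle E[N-|\mathcal R|]\rangle=o(N)$ and*
$$\Big\langle E\sum_{i\in\mathcal R}(X_i-\hat X_i)^2\Big\rangle\le2N(\Delta-\sigma)+o(N\sigma).$$

*Proof.* Let $R_i(t)\in\{0,1,\dots,\infty\}$ be the wait from slot $t$ until the next update of user $i$. Put $G_i=X_i+R_i$, $\rho=\sqrt{N/p}$, and
$$\Phi(t)=E\sum_i\min\{(G_i(t)-N)^2,9\rho^2\}.$$
Note that $\rho=o(N)$. For every $g\ge1$,
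$$(g-N)^2\ge\frac g{N+3\rho}\min\{(g-N)^2,9\rho^2\}.$$
When $t$ is at least $2N$ slots from both ends of the horizon, the truncated square is the same for $G_i(t)$ as for the length of the segment containing $t$. So (3) gives
$$\langle\Phi\rangle\le2(N+3\rho)\Delta. \tag{12}$$

Now condition on $Z(t)$. The age $X_i$ depends on past arrivals and the wait $R_i$ on future arrivals, so they are independent. Let $\delta_i=P[|G_i-N|>\rho\mid Z(t)]$. By independence, there is a number $c_i$ such that the event $\{|X_i+c_i-N|\le\rho\}$ fails with probability at most $\delta_i$. The event $\{|R_i-c_i|\le2\rho\}$ then fails with probability at most $2\delta_i$.

Let $\hat X_i$ and $\hat R_i$ be the conditional means of $X_i$ and $R_i$ on these respective events, chosen arbitrarily if an event is null. On the intersection of the two events, $X_i$ and $R_i$ remain independent and $|G_i-N|\le3\rho$. There, the mean of $(G_i-N)^2$ is at least the sum of the two variances.

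Let $\mathcal R(t)$ consist of the users that satisfy both events and are updated exactly once in each of $[t-N,t)$ and $[t,t+N)$. We have shown that
$$\Phi(t)\ge E\sum_{i\in\mathcal R}(X_i-\hat X_i)^2+E\sum_{i\in\mathcal R}(R_i-\hat R_i)^2. \tag{13}$$

We check that $\mathcal R(t)$ is large. If $u$ users have age above $N$, then $\sum_iX_i\ge B+u^2$, because the ages are distinct. At most $2u$ users then fail to be updated exactly once in the preceding $N$ slots. Also, $E\sum_i\delta_i\le\Phi/\rho^2$. Hence
$$\langle E[N-|\mathcal R|]\rangle\le4\sqrt\Delta+3\langle\Phi\rangle/\rho^2=O(1/p)=o(N).$$

Given $Z(t)$, apply Lemma 7 to the slots $[t,t+N)$, with $\eta_s=0$ and $y_i=\hat R_i+1$. On time average, the last term of (13) is at least $(2-o(1))\sigma N$. Together with (12), this proves the lemma. ∎

### C. Sublinear memory

**Theorem 9.** *Under (1), if $m=o(N)$, then $A_m\ge B+(2-o(1))\sigma$.*

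*Proof.* For $s<t$, consider the law of $\Lambda(s)$ given $Z(t)$ and all arrivals before $s$. Let $\eta_s$ be its total variation distance from the unconditional law of $\Lambda(s)$.

By the chain rule, the corresponding expected relative entropies sum to the mutual information between $Z(t)$ and the past arrivals. This is at most $m\ln2$. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\sum_{s=t-N}^{t-1}E[\eta_s]\le\sqrt{Nm}=o(N).$$

Apply Lemma 7 to the slots $[t-N,t)$ under the conditional law given $Z(t)$. Here $t_i=N+1-X_i(t)$, and we take $y_i=N+1-\hat X_i(t)$. Averaging over $Z(t)$ and $t$, and using Lemma 8, we obtain
$$(2-o(1))\sigma N\le2N(\Delta-\sigma)+o(N\sigma).$$
Thus $\Delta\ge(2-o(1))\sigma$. ∎

### D. Linear memory

Under a nearly optimal algorithm, each user's update times resemble a random walk with logistic increments. The walks spread out over many rounds, yet by Lemma 8 the memory locates their endpoints. We turn this into a bound by comparing two estimates of the entropy of the schedule.

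We use one external result: a log-concave distribution on the integers with variance $v$ has all probabilities at most $2/\sqrt{1+4v}\le v^{-1/2}$ [14].

**Theorem 10.** *Assume (1) and $p\to0$. For fixed $b>0$, we have $A_{bN}\ge B+(1+2^{-b}/10-o(1))\sigma$.*

*Proof.* Put $\gamma=2^{-b}/10$, and suppose that $bN$-bit algorithms have $\Delta\le(1+\gamma)\sigma$ for infinitely many $N$. Let
$$k=\lceil6/(\pi^2\gamma)\rceil,\qquad n=kN.$$
Let $H(t)$ be the entropy, in nats, of the decisions in $[t-n,t)$ given all arrivals before $t-n$.

*Step 1: the schedule has high entropy.* Fix a slot and condition on the earlier arrivals. Define $\tilde D=D$ if $D\ne0$. Otherwise, let $\tilde D$ be $N$ plus the index of the first success in an independent Bernoulli($p$) sequence.

Any $j$ values of $\tilde D$ have total probability at most $1-q^j$. Its law is therefore majorized by the geometric law, whose entropy is $H_0=\ln(1/p)+1+o(1)$. So $\tilde D$ has entropy at least $H_0$. That entropy equals the entropy of $D$ plus $P[D=0]H_0$.

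By (3), the long-run fraction of idle slots is at most $2\Delta/N^2$, which is $o(1/\ln N)$ by (1). The chain rule now gives
$$\langle H\rangle\ge n\big(\ln(1/p)+1\big)-o(N). \tag{14}$$

*Step 2: the update intervals have a short logistic code.* With $\ell$ from (7), let $f(g)=\ell(p(g-N))$. Let $F(s)$ be the expectation of $f(X_{D(s)}(s))$, counted as zero in idle slots. We claim that
$$\langle F\rangle\le2+\pi^2\gamma/12+o(1). \tag{15}$$

Since $0\le\ell''\le\frac12$, the second differences $f_\tau=f(\tau+1)-2f(\tau)+f(\tau-1)$ lie in $[0,p^2/2]$. For integers $g\ge0$,
$$f(g)=f(0)+g\,(f(1)-f(0))+\sum_{\tau\ge1}f_\tau\,(g-\tau)^+ .$$
Sum this over the at most $T+N$ segments of a horizon, and compare with the same identity at $g=N$. A segment of length $g$ has at least $(g-\tau)^+$ slots with age above $\tau$. Since $f\ge0$, we get
$$\langle F\rangle\le f(N)+\Big\langle\sum_\tau f_\tau\big(u_\tau(t)-(N-\tau)^+\big)\Big\rangle .$$

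The differences $u_\tau(t)-(N-\tau)^+$ are nonnegative, and their sum over $\tau$ has time average $\Delta$. By Theorem 2, for $t\ge\tau$ they are at least $v_\tau=E[U_\tau]-(N-\tau)^+$. Hence
$$\langle F\rangle\le2\ln2+\frac{p^2\Delta}2-\sum_\tau\Big(\frac{p^2}2-f_\tau\Big)v_\tau .$$

We have $U_\tau\ge j$ exactly when $\tau\le N-j+Y_j+\dots+Y_N$. So (2) gives $pU_\tau\to\ln(1+e^{-y})$ in probability when $p(\tau-N)\to y$. By Fatou's lemma, the last sum has lower limit at least
$$\int_{-\infty}^{\infty}\Big(\frac12-\ell''(y)\Big)\ln(1+e^{-|y|})\,dy=\frac{\pi^2}{12}-(2-2\ln2).$$
Here we used $\ln(1+e^{-|y|})=E[(\Xi-|y|)^+]$, so that the $\ell''$ term integrates to $E[\ell(\Xi)]-\ell(0)$. Since $p^2\Delta/2\le(1+\gamma)\pi^2/12+o(1)$, this proves (15).

*Step 3: the memory shortens the code.* Divide time into *cells* of $Q=\lceil p^{-1/2}\rceil$ slots, slot $s$ lying in cell $\lfloor s/Q\rfloor$. Let $\kappa$ be the distribution on the integers with $\kappa(y)\propto e^{-f(Qy)}$. Its normalizing sum is $(1+o(1))/(pQ)$, and its variance is $(1+o(1))\pi^2/(3p^2Q^2)$.

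Convolution preserves log-concavity. By [14], all probabilities of the $k$-fold convolution of $\kappa$ are at most
$$\kappa_0=(k\operatorname{Var}\kappa)^{-1/2}=(1+o(1))\frac{pQ}\pi\sqrt{3/k}.$$

Put $v=2\gamma\sigma$. Given $Z(t)$, let $\psi_i$ be the distribution on cells with
$$\psi_i(c)\propto\exp\Big(-\frac{(Qc-t+\hat X_i(t))^2}{2v}\Big).$$
Its normalizing sum is $(1+o(1))\sqrt{2\pi v}/Q$.

Let $\mathcal G$ be the intersection of $\mathcal R(t-jN)$ over $0\le j<k$. Each user in $\mathcal G$ is updated exactly $k$ times in $[t-n,t)$. The other users receive at most $k(N-|\mathcal G|)$ updates in total. By Lemma 8, $\langle E[N-|\mathcal G|]\rangle=o(N)$.

Condition on the arrivals before $t-n$. This fixes the cell $c_{i,0}$ containing slot $t-n-X_i(t-n)$. Let $c_{i,1},\dots,c_{i,n_i}$ be the cells of the updates of user $i$ in $[t-n,t)$. Give each possible triple $(Z(t),\mathcal G,\text{schedule})$ the product of the following weights:

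1. $2^{-bN}$ for $Z(t)$, and $\big[(N+1)\binom N{|\mathcal G|}\big]^{-1}$ for $\mathcal G$;
2. $\kappa(c_{i,j}-c_{i,j-1})$ for every update;
3. $\psi_i(c_{i,k})/\kappa_0$ for each $i\in\mathcal G$, and $2^{-n_i-1}$ for each $i\notin\mathcal G$;
4. $1/Q!$ for every cell meeting $[t-n,t)$.

These products sum to at most one. Indeed, the cell sequences leave at most $Q!$ arrangements in each cell. For $i\in\mathcal G$, the weights in item 2, summed over all sequences with a given endpoint, total at most $\kappa_0$. For $i\notin\mathcal G$, they total at most one for each $n_i$.

By Gibbs' inequality, $H(t)$ is at most the expected negative logarithm of the product. We bound the time average of each contribution.

- Item 1 contributes at most $bN\ln2+o(N)$.
- Since $|\ell'|\le1$, rounding to cells changes $f$ by at most $pQ=o(1)$. By (15), item 2 contributes at most $n\big(\ln\frac1{pQ}+2+\frac{\pi^2\gamma}{12}\big)+o(N)$.
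- In item 3, the normalizing sums and $\kappa_0$ contribute $\frac N2\ln(2\pi\gamma/k)+o(N)$. By Lemma 8 and $Q=o(\sqrt v)$, the exponents contribute at most $N/2+o(N)$. Users outside $\mathcal G$ contribute $o(N)$.
- By Stirling's formula, item 4 contributes $n(\ln Q-1)+o(N)$.

Comparing the total with (14) and letting $N\to\infty$ gives
$$0\le b\ln2+\frac12\ln\frac{2\pi e\gamma}k+\frac{k\pi^2\gamma}{12}\le\ln\Big(2^b\gamma\,e\sqrt{\pi^3/3}\Big)+\frac{\pi^2\gamma}{12}.$$
Since $2^b\gamma=1/10$, the right side is less than $\ln0.874+0.083<0$. This is a contradiction. ∎

## V. Conclusion

We studied the memory of a scheduler in the no-buffer broadcast network with equal arrival rates, in the regime (1). From $O(p^{-1}\log N)$ bits up to $o(N)$ bits, the best excess over $N(N+1)/2$ is asymptotically twice that of the Whittle index algorithm. When $p\to0$, the optimality gap with $b$ bits per user is $2^{-b}\sigma$ up to a factor of ten. The exact curve for $b>0$, an efficient encoder, linear memory at fixed $p$, and unequal arrival rates remain open.
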